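# A Logarithmic Optimality Gap in Quasi-Polynomial Time for Freshness Based Cache Updating in Parallel Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source holds $N$ files that change according to independent Poisson processes. It delivers them to a user through $K$ parallel caches by rate-limited Poisson updates. Kaswan, Bastopcu and Ulukus gave a policy whose total binary freshness is within $0.5(K-1)$ of the optimum. We reduce this gap to $O(\log K)$ with a deterministic algorithm that runs in time $K^{O(\log^2K)}$ times a polynomial in the input length. In polynomial time, we obtain the sublinear gap $O(K2^{-(\log K)^{1/3}})$. Both bounds are independent of $N$ and hold for arbitrary change rates and capacities. We also show that every optimal policy is supported on a forest, that the earlier policy can lose $\Omega(K)$, and that reaching a sufficiently small inverse-polynomial gap is NP-hard.

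## I. Introduction

A cached copy is useful only while it agrees with the original, and a network can refresh copies only at a limited rate. The division of this rate among files has been studied for web crawlers [2], [3] and for caches under the age of information metric [4]. We use the binary freshness metric, which is the long-run fraction of time during which the user holds the current version of a file.

The closest works are [1] and [5]. Reference [5] treats a single cache and a cascade of caches, and finds stationary points of the resulting non-convex problems by alternating maximization. Reference [1] introduces the parallel network studied here. It merges the $K$ caches into one, takes an optimal solution of the merged problem, and packs its rates back into the routes. Its main guarantee is that the resulting policy is within $0.5(K-1)$ of optimal. We know of no later improvement of this bound. In related work, [6] considers relays with limited storage, [7] computes binary freshness in general networks, and [8] relates the age in such networks to first passage times.

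Our methods draw on packing and scheduling. Solving a configuration linear program (LP) through its dual, and repeatedly halving its fractional part, are ideas of Karmarkar and Karp [9]. They underlie the logarithmic gap for bin packing in [10] and have been applied to norms of machine loads in [11]. We also use the assignment rounding of Shmoys and Tardos [12]. These works concern given, indivisible items. Here the item sizes are decision variables, a file may use many routes, and the objective is not concave.

In this paper, we obtain the gap $\eta(K-1)+O(\log K)$, for any $\eta\in(0,1/2]$, in time $\exp(O(\log^3(1/\eta)))$ times a polynomial. This gives the gap $O(\log K)$ in quasi-polynomial time and $o(K)$ in polynomial time. The proof uses two properties of freshness. First, an optimal policy splits at most $K-1$ files. Second, freshness is convex in the mean inter-update times, which reduces rate allocation to quadratic load balancing. In that form, the main rounding errors are of second order. We do not optimize constants, and we do not know whether the gap $O(\log K)$ is attainable in polynomial time in general.

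## II. System Model and Problem Formulation

We use the model of [1], with $K\ge2$. File $i$ changes at rate $\lambda_i$. The source sends it to cache $k$ at rate $c_{ki}$, and cache $k$ sends it to the user at rate $u_{ki}$. All these processes are independent and Poisson. A policy is feasible if its rates are nonnegative and
$$\sum_{k,i}c_{ki}\le C,\qquad \sum_i u_{ki}\le U_k,\quad k=1,\dots,K.$$

We describe the service of a file by a *list* $Q$ of *pieces* $(c_e,u_e)$, one for each route on which both rates are positive. Let $A_e,B_e$ be independent unit exponential variables. After the file changes, its new version needs time
$$W=\min_{e\in Q}\left(\frac{A_e}{c_e}+\frac{B_e}{u_e}\right)$$
to reach the user. By [1, Section II], the freshness of file $i$ is
$$F_i(Q)=\mathbb E[e^{-\lambda_iW}]=1-\int_0^\infty\lambda_ie^{-\lambda_it}\prod_{e\in Q}G_{c_e,u_e}(t)\,dt,\tag{1}$$
where $G_{c,u}$ is the ccdf of the delay on one route:
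$$G_{c,u}(t)=e^{-ut}\big(1+u\,\omega_{c-u}(t)\big),\qquad \omega_d(t)=\int_0^te^{-ds}\,ds.\tag{2}$$
The empty list has freshness zero. Let $F^*$ be the maximum of $\sum_iF_i$ over feasible policies. The *gap* of a policy is $F^*$ minus its total freshness.

Merging two pieces by adding their rates does not decrease freshness [1, Lemma 4]. Indeed, after their Poisson processes are superposed, every delivery that succeeded before still succeeds. We may therefore place several pieces of one file on the same cache and merge them at the end.

The inputs are positive rationals, and $\mathrm{poly}$ denotes a polynomial in their encoding length. We write $\log$ for $\log_2$. Constants hidden by $O(\cdot)$ are absolute.

## III. Structure of the Optimal Policy

For two caches, [1, Lemma 3] and the discussion after it restrict all files but one to a single route. Our first lemma extends this to every $K$.

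**Lemma 1.** *In every optimal policy, the bipartite graph of pairs $(k,i)$ with $c_{ki}u_{ki}>0$ is a forest. Hence at most $K-1$ files use more than one route.*

**Proof.** Suppose the graph has a cycle. Along it, alternately add $\delta$ and $-\delta$ to *both* rates of each edge. For small $|\delta|$ the policy stays feasible, and every difference $c_{ki}-u_{ki}$ is unchanged.

Consider a file on the cycle, with affected pieces $e$ and $f$. By (2), their contribution to the product in (1) is
$$e^{-(u_e+u_f)t}\big(1+(u_e+\delta)\omega_{c_e-u_e}(t)\big)\big(1+(u_f-\delta)\omega_{c_f-u_f}(t)\big).$$
For $t>0$, this is a strictly concave quadratic in $\delta$. Total freshness is therefore a strictly convex quadratic in $\delta$, which contradicts optimality at $\delta=0$.

A forest with $K$ caches and $N'$ non-isolated files has at most $N'+K-1$ edges. This gives the second claim. ∎

Next, we replace freshness by a tangent in the reciprocals of the user rates.

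**Lemma 2.** *Every list $Q$ of file $i$ has numbers $p_e>0$ and $\Phi_i(Q)\le1$ such that, for all $b_e>0$,*
$$F_i\big((c_e,b_e)_{e\in Q}\big)\ge\Phi_i(Q)-\sum_{e\in Q}\frac{p_e^2}{b_e},\tag{3}$$
*with equality when $b_e=u_e$ for all $e$.*

**Proof.** For the empty list, take $\Phi_i=0$. Otherwise let $e^*$ attain the minimum in $W$, and set
$$p_e^2=\lambda_i\,\mathbb E\big[B_ee^{-\lambda_iW}\mathbf 1\{e^*=e\}\big],\qquad \Phi_i(Q)=F_i(Q)+\sum_e\frac{p_e^2}{u_e}.$$
Since $B_{e^*}/u_{e^*}\le W$, we have $\Phi_i(Q)\le\mathbb E[(1+\lambda_iW)e^{-\lambda_iW}]\le1$.

With user rates $b_e$, the delay is at most $W+B_{e^*}(1/b_{e^*}-1/u_{e^*})$. Applying $e^{-x}\ge1-x$ and taking expectations gives (3). ∎

We regard piece $e$ as a *job* of size $p_e$. Choose one list per file, with total source rate at most $C$, and assign the jobs to caches in any way. Let $\ell_k$ be the total job size on cache $k$. Giving each job on cache $k$ the user rate $U_kp_e/\ell_k$, which is the usual square-root allocation, yields a feasible policy. By (3), its freshness is at least
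$$\sum_i\Phi_i(Q_i)-\sum_k\frac{\ell_k^2}{U_k}.\tag{4}$$
Thus, it is enough to make (4) large.

The last lemma of this section places the rates on a grid. Write $U_{\max}=\max_kU_k$.

**Lemma 3.** *Let $m\ge4$ be an integer, $c_0=C/(NKm)$ and $u_0=U_{\max}/(NKm^2)$. Any feasible policy can be turned into a feasible placement of pieces whose source rates are multiples of $c_0$ and whose user rates are multiples of $u_0$. No file gains pieces, and total freshness falls by at most $4N/m$.*

**Proof.** Multiply all rates by $1-1/m$. This frees rate $C/m$ at the source and $U_{\max}/m$ at a largest cache.

There are at most $NK$ pieces, so we can round all source rates up. We can also move every piece with user rate below $mu_0$ to the largest cache and give it rate $mu_0$. Round the other user rates down.

Every rate is now at least $1-2/m$ times its original value, so $W$ grows by a factor of at most $1+4/m$. Since $e^{-(1+\theta)x}\ge e^{-x}-\theta$ for $x,\theta\ge0$, each file loses at most $4/m$. ∎

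## IV. Approximate Solution

**Theorem 1.** *For every $\eta\in(0,1/2]$, a deterministic algorithm finds, in time $\mathrm{poly}\cdot\exp(O(\log^3(1/\eta)))$, a feasible policy with gap at most*
$$\eta(K-1)+O(\log K).$$
*Also, for every $r\ge1$, one can find in time $\mathrm{poly}\cdot(NK)^{O(r)}$ a policy that uses at most $r$ routes per file and is within $O(\log K)$ of the best such policy.*

**Corollary 1.** *The following gaps are achievable for all instances:*

1. *$O(\log K)$, in time $\mathrm{poly}\cdot K^{O(\log^2K)}$;*
2. *$O(K2^{-(\log K)^{1/3}})$, in polynomial time;*
3. *$\eta(K-1)$ for every $K\ge2$, in polynomial time for each fixed $\eta>0$.*

To prove the theorem, we use the grid of Lemma 3 with $m=4N$. *Grid pieces* have rates that are positive multiples of $c_0$ and $u_0$, bounded by $C$ and $U_{\max}$. There are polynomially many of them. Lists will consist of at most $K'=2^{\lceil\log K\rceil}$ grid pieces.

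We need $F_i(Q)$ and $p_e^2/u_e=\partial F_i/\partial\ln u_e$ only to inverse-polynomial accuracy. The first is given by the Riemann sum (5) below. The second is given by a difference quotient, because differentiating the exponential density in (1) bounds $\partial^2F_i/\partial(\ln u_e)^2$ by a constant. From now on, $p_e$ is rounded up and $\Phi_i(Q)$ is rounded down to rationals, by a fixed rule. Then (3) and $\Phi_i\le1$ still hold, and we can ensure
$$g_i(Q):=\Phi_i(Q)-\sum_e\frac{p_e^2}{u_e}\ge F_i(Q)-\frac1N.$$

### A. Finding Good Lists

The next lemma is the only source of super-polynomial running time in the first part of Theorem 1. It combines the trimming of [13] with the counting of analytic functions by Taylor coefficients [14].

**Lemma 4.** *Fix a file $i$. Give each grid piece a rational price, and price lists additively. In time $\mathrm{poly}\cdot\exp(O(\log^3(1/\eta)))$, one can construct a family $\mathcal L$ of lists with the following property. For every list $Q$, some $Q'\in\mathcal L$ costs no more than $Q$ and has $F_i(Q')\ge F_i(Q)-\eta$.*

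**Proof.** Rescale time so that $\lambda_i=1$. Put $H_Q=-\sum_{e\in Q}\ln G_{c_e,u_e}$, $n=\lceil2/\eta\rceil$ and $t_j=\ln(n/j)$ for $1\le j<n$. Substituting $y=e^{-t}$ in (1) gives a monotone integrand with values in $[0,1]$. Hence
$$F_i(Q)-\frac1n\le\frac1n\sum_{j=1}^{n-1}\big(1-e^{-H_Q(t_j)}\big)\le F_i(Q).\tag{5}$$
Define the distance between nonempty lists as $\max_j|\ln H_Q(t_j)-\ln H_{Q'}(t_j)|$. The function $e^{-H}$ is 1-Lipschitz in $\ln H$. So lists at distance at most $\eta/2$ differ in freshness by at most $\eta$.

Let $\delta=\eta/(2\log K')$, and let $\mathcal L_0$ contain all lists with at most one piece. To form $\mathcal L_{h+1}$, keep the empty list and scan the nonempty concatenations of two members of $\mathcal L_h$ in order of increasing price. Keep a list only if its distance from every nonempty list already kept exceeds $\delta$. (Evaluating distances approximately changes only constants.)

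Since $H_Q$ is additive, induction shows that every nonempty list with at most $2^h$ pieces has a member of $\mathcal L_h$ within distance $h\delta$ that costs no more. We take $\mathcal L=\mathcal L_{\log K'}$.

It remains to bound the number of lists at pairwise distance above $\delta$. The function $G_{c,u}$ is symmetric in $c$ and $u$, so assume $c\ge u$ and write $\omega=\omega_{c-u}$. The hazard rate of a piece is
$$\rho=-\frac{G_{c,u}'}{G_{c,u}}=\frac{cu\,\omega}{1+u\omega}.$$
It is concave on $[0,\infty)$ and vanishes at zero. For $\operatorname{Re}z>0$, we have $\operatorname{Re}\omega(z)>0$. We also have $|\omega(z)|\le3\omega(|z|)$, since $|1-e^{-\zeta}|\le\min(2,|\zeta|)\le3(1-e^{-|\zeta|})$ for $\operatorname{Re}\zeta\ge0$. Therefore
$$|\rho(z)|\le c\min\{1,3u\,\omega(|z|)\}\le4\rho(|z|).$$
Integrating and summing over pieces, $H_Q$ is analytic on $\operatorname{Re}z>0$, and
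$$|H_Q(z)|\le4H_Q(|z|),\qquad H_Q(t)\le H_Q(at)\le a^2H_Q(t)\quad(a\ge1).\tag{6}$$

Cover $[1/n,\ln n]$ by $O(\log n)$ consecutive intervals $[s,2s]$. By (6), the function $H_Q(3s/2+s\zeta)/H_Q(s)$ is bounded by $25$ for $|\zeta|\le1$. So are its Taylor coefficients. For real $|\zeta|\le1/2$, its value is at least $1$.

For each interval, record $\ln H_Q(s)$ and the first $O(\log(1/\delta))$ coefficients, each to accuracy $\delta/100$. Lists with the same record are then within distance $\delta$.

Each coefficient has $O(1/\delta)$ possible records. By (6), so does $\ln H_Q(2s)$ once the record of $\ln H_Q(s)$ is known. For the first interval, $H_Q(s)$ ranges over a factor of at most $K'(NKm^2)^2$, by (6) and monotonicity in the rates. The number of records is thus at most
$$O(\log(NK))\exp\big(O(\log n\,\log^2(1/\delta))\big)\le\mathrm{poly}\cdot\exp\big(O(\log^3(1/\eta))\big).$$
The last step uses $\exp(O((\log\log K)^3))=K^{O(1)}$. ∎

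### B. A Linear Program

A *pattern* $\Pi$ for cache $k$ is a multiset of grid user rates, called *slots*, whose sum is at most $U_k$. Let $c(Q)$ be the total source rate of $Q$. Let $n_p(Q)$ count its jobs of size $p$, and let $n_b(\Pi)$ count the slots of rate $b$ in $\Pi$.

Given a family $\mathcal Q_i$ of lists for each file, containing the empty list, consider
$$\begin{aligned}
\max_{x,y\ge0}\quad&\sum_{i,Q}x_{iQ}\Phi_i(Q)-\sum_{p,b}y_{pb}\frac{p^2}{b}\\
\text{s.t.}\quad&\sum_{Q\in\mathcal Q_i}x_{iQ}=1,\qquad\sum_\Pi x_{k\Pi}=1,\qquad\sum_{i,Q}x_{iQ}c(Q)\le C,\\
&\sum_by_{pb}=\sum_{i,Q}x_{iQ}n_p(Q),\qquad\sum_py_{pb}=\sum_{k,\Pi}x_{k\Pi}n_b(\Pi).
\end{aligned}\tag{7}$$
Here $y_{pb}$ is the mass of jobs of size $p$ placed in slots of rate $b$. Denote the optimal value by $F_{lp}$. The dual constraints are $\beta\ge0$ and
$$v_i+\beta c(Q)+\sum_{e\in Q}\phi(p_e)\ge\Phi_i(Q),\qquad \pi_k\ge\sum_{b\in\Pi}\psi(b),\qquad\phi(p)-\psi(b)\le\frac{p^2}b.\tag{8}$$

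We use the ellipsoid method in the following standard form [15, Chapter 6]. Take a linear system with polynomially many variables, whose inequalities each have polynomial encoding length. Suppose a routine, given a point, either returns a violated inequality or stops. After polynomially many calls, either the routine has stopped or the returned inequalities are jointly infeasible. If the routine stops only at feasible points, we can also compute optimal primal and dual solutions of polynomial support for a feasible, bounded LP.

A knapsack recursion over multiples of $u_0$ separates the pattern constraints exactly. Hence (7) is solvable in time polynomial in the input length and the sizes of the families.

**Lemma 5.** *Within the first time bound of Theorem 1, one can find families $\mathcal Q_i$ of polynomial size with $F_{lp}\ge F^*-\eta(K-1)-3$.*

**Proof.** Consider an auxiliary LP that allows all lists but puts each piece in a slot of its own user rate. It maximizes $\sum x_{iQ}g_i(Q)$ subject to the first three constraints of (7). For each $b$, it also requires the mass of pieces with user rate $b$ to equal the mass of slots with rate $b$.

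Its dual minimizes $\beta C+\sum_iv_i+\sum_k\pi_k$, subject to $\beta\ge0$, the pattern constraints, and
$$v_i+\beta c(Q)+\sum_{e\in Q}\psi(u_e)\ge g_i(Q).\tag{9}$$

For each integer $V\in[0,N]$, add the constraint that the dual objective is at most $V$, and run the ellipsoid method. Test (9) on all lists with at most one piece, and on the family of Lemma 4 for the prices $\beta c_e+\psi(u_e)$. Test all other constraints exactly.

If the routine stops, the left side of (9) is at least $F_i(Q)-1/N-\eta\mathbf 1\{|Q|\ge2\}$ for every list. Sum this over the grid placement that Lemma 3 derives from an optimal policy. By Lemma 1 and the pattern constraints,
$$V\ge F^*-\eta(K-1)-2.$$

For every smaller $V$, the returned inequalities are therefore infeasible. Let $\mathcal Q_i$ contain the empty list and all lists returned for file $i$. By duality, the auxiliary LP restricted to these families has value above every such $V$. Its value is also nonnegative. Finally, each of its solutions gives a solution of (7) with the same value. ∎

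Fix optimal solutions of (7) and its dual. Call a list or pattern *used* if its variable is positive. Let $Z$ be the set of *points* $z=(p_z,b_z)$ with $y_z>0$, and put $w_z=p_z^2/b_z$. If $Z$ is empty, then $F_{lp}=0$ and there is nothing to round. Otherwise, choose the time unit so that $\max_{z\in Z}b_z=1$. Since $p^2$ scales like a rate, this changes neither (4) nor (7).

**Lemma 6.** *For all $z,z'\in Z$,*
$$0\le\frac{p_z^2}{b_{z'}}-\phi(p_z)+\psi(b_{z'})\le(p_z^2-p_{z'}^2)\left(\frac1{b_{z'}}-\frac1{b_z}\right).\tag{10}$$
*Moreover, $w_z\le\phi(p_z)$ and $w_z\le8b_z$. Every used list satisfies $\sum_e\phi(p_e)\le1$.*

**Proof.** By complementary slackness, $\phi(p_z)-\psi(b_z)=w_z$ on $Z$. The middle term of (10) is nonnegative by (8), and so is the same term with $z$ and $z'$ exchanged. Their sum is the right side of (10).

The constraint of a used pattern is tight, and deleting a slot leaves a pattern. Hence $\psi(b_z)\ge0$ and $w_z\le\phi(p_z)$. The empty list gives $v_i\ge0$, so tightness gives $\sum_e\phi(p_e)\le\Phi_i(Q)\le1$ for used lists. All terms of this sum are positive. It follows that $w_z\le1$ and $\psi(1)\le1$.

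If $2b_z>1$, then $w_z\le2b_z$. Otherwise, take a used pattern with a slot of rate $1$, and replace that slot by $\lfloor1/(2b_z)\rfloor\ge1/(4b_z)$ slots of rate $2b_z$. Tightness gives $\psi(2b_z)\le4b_z$. By (8),
$$w_z\le\phi(p_z)\le\frac{p_z^2}{2b_z}+\psi(2b_z)\le\frac{w_z}2+4b_z.\qquad∎$$

Thus, $Z$ is a chain in the coordinatewise order, and $p_z\le3b_z\le3$. Give each point the position $\xi_z=\log(3/(p_zb_z))\ge0$.

If $|\xi_z-\xi_{z'}|\le\Delta\le1$, the chain property shows that each coordinate differs by a factor of at most $2^\Delta$. Then $w_{z'}\le4w_z$. Since $(4^\Delta-1)(2^\Delta-1)\le3\Delta^2$, inequality (10) gives
$$\frac{p_z^2}{b_{z'}}\le\phi(p_z)-\psi(b_{z'})+3w_z\Delta^2.\tag{11}$$
Placing a job in a nearby slot therefore causes only a second-order error.

### C. Rounding the Linear Program

Let $L$ be the least power of two with $L\ge\max\{4,2\log K\}$. For $0\le j<L$, *band* $j$ consists of the points with $\xi_z\in[j,j+1)$. Band $L$ consists of those with $\xi_z\ge L$. Since $p_z^2\le3p_zb_z$, sizes in band $j$ are at most
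$$\bar p_j=3\cdot2^{-j/2},\qquad\text{and}\quad\bar p_L\le3/K.$$

**Labels.** We label each job of size $p$ by a point $(p,b)\in Z$, drawn with probability proportional to $y_{pb}$. We label slots in the same way. All labels in a list or pattern are drawn by inverse transform from one uniform variable. This splits it into at most $|Z|+1$ labeled versions.

Each *agent*, meaning a file or a cache, now has an explicit distribution over labeled lists or patterns. The expected numbers of jobs and of slots labeled $z$ both equal $y_z$. By Lemma 6, the sum of $w_z$ over the labels is at most $1$ in a list, and at most $8U_k$ in a pattern of cache $k$. An agent is *decided* if its distribution is a point mass.

**Pooling.** A cache may *pool* a band permanently. Its slots in that band then count only through their expected total rate $R_{kj}$. We set $R_{kj}=0$ for unpooled bands and write $R_j=\sum_kR_{kj}$. Initially, every cache pools band $L$ and no other band. Let $P_L$ be the expected total size of the jobs in band $L$.

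We keep three measures on the points outside band $L$:

- $D(z)$ is the expected number of jobs labeled $z$.
- $S(z)$ is the expected number of unpooled slots labeled $z$.
- $M(z)$ starts at zero. When a cache pools a band, its current contribution to $S$ in that band is moved to $M$. Nothing else changes $M$.

Define
$$\Lambda=\sum_{i,Q}x_{iQ}\Phi_i(Q)-\sum_zD(z)\phi(p_z)+\sum_z(S+M)(z)\psi(b_z).$$
Initially, complementary slackness, the Cauchy–Schwarz inequality and $p_z\le3b_z$ give
$$\Lambda-\frac{P_L^2}{R_L}\ge F_{lp},\qquad P_L\le3R_L,\tag{12}$$
where $0/0=0$.

**Stages.** Let $s_0=\log L$, and let $s_1\ge s_0$ be the least integer with $2^{s_1}\ge N+K$. At level $s$, divide each band $j<L$ into dyadic *cells* of length
$$\Delta_{js}=2^{-s}\min\{L,2^{\lfloor j/4\rfloor}\}.$$
There are at most $2^s(1+\sum_j2^{-\lfloor j/4\rfloor})\le9\cdot2^s$ cells. For $s=s_1,s_1-1,\dots,s_0$, perform two steps.

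1. Each undecided cache $k$ pools every band $j<L$ with $U_k\Delta_{js}>2^{-j/2}$.
2. Keep the decided agents fixed. Move to a vertex of the polytope of distributions that preserve the mass of $D-S$ in every level-$s$ cell, together with $R_0,\dots,R_L$, $P_L$, $\Lambda$ and the expected total source rate.

After the last stage, each undecided cache pools all its bands.

Step 2 imposes at most $9\cdot2^s+L+4\le11\cdot2^s$ equations besides the normalizations. At most $11\cdot2^s$ agents are therefore undecided after stage $s$, and at most $22\cdot2^s$ before it. The relations (12) persist, and $R_j=\sum_{z\in\text{band }j}M(z)b_z$ for $j<L$.

Let $K_s\le\min\{K,22\cdot2^s\}$ be the number of undecided caches before stage $s$. Then
$$\sum_sK_s2^{-s}=O(\log K).\tag{13}$$

**Lemma 7.** *At the end, one can construct a measure $\gamma(z,z')$ with marginals $D$ and $S+M$, supported on pairs in a common band, such that*
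$$\sum_{i,Q}x_{iQ}\Phi_i(Q)-\sum_{z,z'}\gamma(z,z')\frac{p_z^2}{b_{z'}}-\frac{P_L^2}{R_L}\ge F_{lp}-O(\log K).\tag{14}$$

**Proof.** The imbalance $Y=D-S-M$ starts at zero and is unaffected by pooling. Let $Y_s$ be its change in stage $s$. Then $Y_s$ has zero mass in every level-$s$ cell. Define
$$\mathcal E_s=\sum_{j<L}\Delta_{js}^2\sum_{z\in\text{band }j}w_z|Y_s(z)|.$$
An undecided file contributes at most $2L^24^{-s}$ to $\mathcal E_s$. An undecided cache contributes only through its unpooled bands. By step 1, such a band contributes at most
$$16U_k\Delta_{js}^2\le16\cdot2^{-j/2}\Delta_{js}\le16\cdot2^{-j/4-s}.$$
Hence $\mathcal E_s=O(L^22^{-s}+K_s2^{-s})$. By (13) and $2^{s_0}=L$, we get $\sum_s\mathcal E_s=O(\log K)$.

To construct $\gamma$, first match as much mass as possible at identical points. Then match as much remaining mass as possible within the cells of level $s_1$, then of level $s_1-1$, and so on. Since $Y$ has zero mass in each level-$s_0$ cell, all mass is matched.

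The mass still unmatched in a level-$(s+1)$ cell $I$ after that level is $|Y(I)|=|\sum_{s'\le s}Y_{s'}(I)|$. Here we regard single points as the cells of level $s_1+1$. The mass matched at level $s$ in band $j$ is thus at most
$$\sum_{s'\le s}\ \sum_{z\in\text{band }j}|Y_{s'}(z)|.$$

Within a band, the $w_z$ differ by a factor of at most $4$. Also, $\sum_{s\ge s'}\Delta_{js}^2\le\frac43\Delta_{js'}^2$. The error terms in (11) therefore add up to at most $16\sum_{s'}\mathcal E_{s'}=O(\log K)$. Summing (11) against $\gamma$ and using (12) proves (14). ∎

### D. Constructing the Policy

**Lemma 8.** *In polynomial time, one can choose lists of total source rate at most $C$ and assign their jobs to caches so that (4) is at least $F_{lp}-O(\log K)$.*

**Proof.** To *discard* a file means to give it the empty list. Since $\Phi_i\le1$, this costs at most $1$. Discard the undecided files, of which there are at most $11L$. The remaining lists have total source rate at most $C$.

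*Assigning jobs to slots and pools.* Send the jobs of band $L$ to pool $L$. Divide any other job labeled $z$ among the points $z'$ in the proportions $\gamma(z,z')/D(z)$. Of the mass arriving at $z'$, send the fraction $1/(S+M)(z')$ to each unpooled slot labeled $z'$. Send the rest to the pool of that band.

Every unpooled slot belongs to a decided cache and receives mass at most $1$. The pool receives mass at most $M(z')$ through $z'$.

Let $\hat P_j$ be the total size sent to pool $j$. Within a band $j<L$ we have $p_z\le2p_{z'}\le6b_{z'}$. Together with (12), this gives $\hat P_j\le6R_j$ for all $j$. For $j<L$, the Cauchy–Schwarz inequality bounds $\hat P_j^2/R_j$ by the total cost $p_z^2/b_{z'}$ of the fractions sent to pool $j$. Also, $\hat P_L\le P_L$.

We now round as in [12]. In each pool, sort the job fractions by nonincreasing size and cut them into consecutive buckets of mass one, except possibly the last. This gives a fractional matching of all jobs to slots and buckets. By integrality of the bipartite matching polytope, there is an integral matching of all jobs, using only its edges, whose slot cost $\sum p^2/b$ is no larger.

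A job matched to any bucket but the first is no larger than the mean size in the preceding bucket. For each pool, discard the file that owns the job in its first bucket, if there is one. This removes at most $L+1$ files and leaves total size $P_j'\le\hat P_j$ in pool $j$. By (14),
$$\sum_i\Phi_i(Q_i)-\sum_{\text{occupied slots}}\frac{p^2}b-\sum_j\frac{P_j'^2}{R_j}\ge F_{lp}-O(\log K).\tag{15}$$

*Distributing the pools.* We use systematic sampling [16], independently for each nonempty pool. Lay the jobs of pool $j$ end to end on a circle of circumference $P'_j$. Divide the circle into arcs of lengths $a_{kj}=P_j'R_{kj}/R_j\le6U_k$, and rotate the arcs by a common uniform offset. Give a job to cache $k$ if its starting point lies in arc $k$.

The size $X_{kj}$ received by cache $k$ has mean $a_{kj}$ and satisfies $|X_{kj}-a_{kj}|\le\bar p_j$. Since $\operatorname{Var}X_{kj}=\mathbb E[X_{kj}(X_{kj}-a_{kj})]$,
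$$\frac{\operatorname{Var}X_{kj}}{U_k}\le\min\left\{\frac{\bar p_j^2}{U_k},\,6\bar p_j\right\}.\tag{16}$$

The unpooled slot rates of cache $k$ and its rates $R_{kj}$ sum to at most $U_k$. By independence and the Cauchy–Schwarz inequality,
$$\frac{\mathbb E\,\ell_k^2}{U_k}\le\sum_{\text{occupied slots of }k}\frac{p^2}b+\sum_j\frac{a_{kj}^2}{R_{kj}}+\sum_j\frac{\operatorname{Var}X_{kj}}{U_k}.$$
Summed over $k$, the first two terms are exactly the costs in (15). Only pooled bands contribute variance, and we bound it by (16) in three cases.

- Band $L$ contributes at most $6K\bar p_L\le18$ in total.
- If cache $k$ pooled band $j$ in stage $s$, then $\bar p_j^2/U_k\le9\cdot2^{-j/2}\Delta_{js}\le9\cdot2^{-j/4-s}$. By (13), these terms total $O(\log K)$.
- At most $11L$ caches pooled bands after the last stage. Each contributes at most $6\sum_j\bar p_j=O(1)$.

So the expectation of (4) is at least $F_{lp}-O(\log K)$. Each rotation has polynomially many outcomes, and conditional expectations of (4) are determined by the first two moments of the $X_{kj}$. Fixing the rotations one at a time makes the construction deterministic. ∎

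**Proof of Theorem 1.** The first claim follows from Lemmas 5 and 8 and the bound (4).

For the second claim, we may assume $r\le K$. Let $\mathcal Q_i$ consist of all lists with at most $r$ grid pieces. There are $(NK)^{O(r)}$ of them. By Lemma 3, $F_{lp}$ is at least the optimum over policies with at most $r$ routes per file, minus $2$. Lemma 8 selects one of these lists for each file. ∎

**Proof of Corollary 1.** For the first two claims, take $\eta=1/K$ and $\eta=2^{-(\log K)^{1/3}}$.

For the third, assume $\eta\le1$ and apply Theorem 1 with $\eta/2$. This suffices unless $K$ is below a constant depending on $\eta$. In that case, use Lemma 3 with $m=\lceil8N/\eta\rceil$, and run a dynamic program over the files whose state is the $K+1$ remaining budgets in grid units. Evaluating each freshness to accuracy $\eta/(4N)$ gives gap at most $\eta$, in time $\mathrm{poly}\cdot(NK/\eta)^{O(K)}$. ∎

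## V. Limits of Approximation

In this section, we show that a sublinear gap cannot come from a sharper analysis of the policy in [1], and that exact optimization is hard.

For $a\in[1/4,1/2]$, let $q(a)\in(2/3,1)$ solve $q^2(1-q)=a/8$, and put $\lambda(a)=a(1-q)/q$. Suppose a file has total source rate $c$ and total user rate $u$. Its *main cache* is one carrying its largest user rate, and its *spill* is $\sigma=u-\max_ku_k$.

**Lemma 9.** *There is an absolute constant $\kappa>0$ such that the freshness $F$ of a file with change rate $\lambda(a)$ satisfies*
$$F-\frac{c+u}8\le q(a)^2-\frac a4-\kappa\min\{1,(u-a)^2+\sigma\}.\tag{17}$$

**Proof.** Write $\lambda=\lambda(a)$. The freshness on a single route is $f(c,u)=\frac{cu}{(\lambda+c)(\lambda+u)}$. Let $J=f-(c+u)/8$.

The point $(a,a)$ is stationary for $J$, with value $q^2-a/4=q^2(2q-1)>0$. For fixed $c+u$, strict log-concavity shows that $f$ is largest only at $c=u$. On this diagonal, $J$ starts at zero, is convex up to $\lambda/2<a$, and is strictly concave afterwards. So $(a,a)$ is the unique maximizer.

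At that point, $J_{cc}=J_{uu}=-2a\lambda/(\lambda+a)^4$ and $J_{cu}=\lambda^2/(\lambda+a)^4$, so the Hessian is negative definite. Also, $J\le1-(c+u)/8$. By compactness of the range of $a$, there is $\kappa_1>0$ with
$$J(a,a)-J(c,u)\ge\kappa_1\min\{1,(c-a)^2+(u-a)^2\}.$$
Merging all routes gives $F\le f(c,u)$. This proves (17) when $(c,u)$ is at distance at least $1/8$ from $(a,a)$.

Otherwise, $c,u\in[1/8,5/8]$. Divide the routes into two groups, each with user rate at least $\sigma/3$. To do so, separate the main cache if it carries at least $u/3$, and group greedily if it does not. Merge each group, obtaining pieces $(c_1,u_1)$ and $(c_2,u_2)$. The two-cache formula [1, Eq. (21)] gives
$$f(c,u)-F\ge\frac{\lambda}{(\lambda+c)(\lambda+u)}\left(\frac{u_2c_1}{\lambda+u_1+c_2}+\frac{u_1c_2}{\lambda+u_2+c_1}\right)\ge\kappa_2\sigma$$
for an absolute constant $\kappa_2>0$. Adding the two bounds proves (17). ∎

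**Theorem 2.**

1. *For every even $K$, there is an instance with $N=K$ on which every policy that keeps the total user rates of the optimal merged-cache solution has gap $\Omega(K)$. This includes the policy of [1].*
2. *For some constant $\alpha>0$, finding a policy with gap at most $K^{-\alpha}$ is NP-hard, even when all $U_k$ are equal.*

**Proof.** Both constructions use $\lambda_i=\lambda(a_i)$ and $C=\sum_kU_k=\sum_ia_i$. Let $V=\sum_iq(a_i)^2$, and let $u_i$ and $\sigma_i$ be the total user rate and spill of file $i$. Summing (17), every feasible policy has freshness at most
$$V-\kappa\sum_i\min\{1,(u_i-a_i)^2+\sigma_i\}.\tag{18}$$

*Part 1.* Take $a_i=a=0.361$, so that $\lambda_i=0.019$. Give half of the caches capacity $a+\delta$ and the other half $a-\delta$, where $0<\delta\le a/2$. The merged problem attains $V$, and by (18) its optimum has $u_i=a$ for all $i$. A policy with these totals fills every cache.

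Consider a cache of capacity $a+\delta$. If it is the main cache of at most one file, it carries at least $\delta$ units of spill. Otherwise, the files for which it is the main cache spill at least $a-\delta\ge\delta$. Each unit of spill is counted at most twice, so $\sum_i\sigma_i\ge\delta K/4$. By (18), the freshness is at most $V-\kappa\delta K/4$.

On the other hand, giving each file its own cache and source rate $a$ yields
$$\frac K2\big(f(a,a+\delta)+f(a,a-\delta)\big)=V-O(\delta^2K).$$
A sufficiently small constant $\delta$ proves the claim.

*Part 2.* We reduce from 3-Partition, which is strongly NP-complete [17]. We are given $3K$ numbers $a_i\in(1/4,1/2)$ that sum to $K$ and are multiples of $1/n$, where $n\le K^{O(1)}$. The question is whether they can be divided into $K$ groups of sum $1$. Set $U_k=1$. If such a division exists, then $F^*=V$.

Conversely, let $\epsilon=1/(10Kn)$, and suppose a policy has freshness at least $V-\kappa\epsilon^2$. By (18), $|u_i-a_i|\le\epsilon$ and $\sigma_i\le\epsilon$ for every file. Group the files by their main caches. The $a_i$ in each group sum to at most $1+6K\epsilon<1+1/n$, and hence to at most $1$. This is the required division.

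Finally, by (1), freshness is 1-Lipschitz in $\ln\lambda_i$. Rounding the $\lambda_i$ to $O(\log K)$ bits therefore changes the freshness of every policy by at most $\kappa\epsilon^2/4$. A gap of at most $\kappa\epsilon^2/4=K^{-O(1)}$ would thus decide 3-Partition. ∎
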